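# Faster construction of feasibility supersequences in general flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasibility supersequence for an uncapacitated network is an order of its connected vertex pairs with which greedy shipping solves every feasible problem on the network, whichever vertices are the sources and the destinations. For a network with $N$ vertices and $e$ arcs, Adler, Hoffman and Shamir find such an order, or determine that none exists, in $O(Ne)$ steps. We give a deterministic $O(N^2)$ algorithm, and a randomized algorithm which is always correct and takes $\tilde O(e\sqrt N)$ expected steps. The latter returns the order implicitly, as two permutations of the vertices. The greedy algorithm can then be run on any supplies and demands in $O(N\log^3N)$ steps. In contrast, when the sources and destinations are prescribed, existence cannot be decided in $O(e^{2-\varepsilon})$ steps unless the Orthogonal Vectors hypothesis fails.

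*Keywords.* Network flow, greedy algorithms, totally balanced matrices, doubly lexical orderings, transitive closure.

## 1. Introduction

Consider a directed network without capacities, in which some vertices hold a commodity and others require it. A simple way to plan the shipments is to go through a fixed list of pairs $(i,j)$, with $j$ reachable from $i$, and send as much as possible from $i$ to $j$ each time. The list is a *feasibility supersequence* if this meets all supplies and demands whenever they can be met at all. Such a list is computed once and serves every later problem on the same network.

Orders of this kind go back to Hoffman's work on the transportation problem [9]. Adler, Hoffman and Shamir [2] carried the theory over to general networks and proved that a feasibility supersequence exists exactly when a reachability matrix is totally balanced. If contracting the strong components leaves $n$ vertices and $h$ arcs, their algorithm takes $O(e+nh)$ steps [2, Theorem 5.11 and Table 1].

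The bottleneck is the transitive closure. Once the reachability matrix is written down, total balance can be tested in time nearly linear in its number $r$ of ones [12, 16, 18], so a faster test would not lower the bound. Matrix multiplication gives the closure in $n^{\omega+o(1)}$ steps [14], but $\omega=2$ is not known (a recent preprint [15] announces $\omega\le 9/4$). The output-sensitive bounds of [1] exceed $r$ by a polynomial factor. Moreover, writing down the closure takes $\Omega(n^2)$ steps even for a directed path.

Our results are as follows. Throughout, $\tilde O$ hides a polylogarithmic factor.

- Section 3 gives a deterministic algorithm which takes $O(e+\min(n^2,r\log^2n))$ steps. When a supersequence exists, it is listed in time within a factor $O(\log^2N)$ of its length.
- Section 4 treats matrices whose rows and columns are both given as unions of intervals. Total balance is decided in expected time nearly linear in the number of intervals, which may be far smaller than the number of ones.
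- Section 5 contains the main result, a randomized algorithm which is always correct and takes $O(e)+\tilde O(h\sqrt n)$ expected steps. It returns the supersequence implicitly, and we show how to run the greedy algorithm on that form. To our knowledge, it is the first algorithm for the problem which is subquadratic by a polynomial factor on sparse networks.
- Section 6 shows that, under the Orthogonal Vectors hypothesis, no comparable speedup is possible when the sources and destinations are prescribed.

Several ingredients come from earlier work. Ma and Spinrad [13] showed that some classes of partial orders, such as those of dimension two, can be recognized faster than a general closure can be computed. Section 3 follows their plan, using the block recursion of Munro [14]. Storing a closure by intervals is due to Agrawal, Borgida and Jagadish [3]. Orders which keep the number of intervals small come from range searching [5], and were applied to graph distances in [6, 7] and to reachability in [11]. Our Lemma 5.1 adapts the weighted sampling argument of Duraj, Konieczny and Potępa [7]. The main new step is to reorder and test the matrix while it remains compressed.

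## 2. Preliminaries

Let $G$ be a directed graph with $N$ vertices and $e$ arcs, without loops or parallel arcs, whose underlying undirected graph is connected. A pair $(i,j)$ of distinct vertices is *connected* if there is a path from $i$ to $j$. Let $e'$ be the number of connected pairs.

The *condensation* $H$ is obtained by contracting the strong components and discarding loops and parallel arcs. This takes $O(e)$ steps [20]. It has $n$ vertices and $h\ge n-1$ arcs, and we ignore the trivial case $n=1$. Let $R$ be the reachability matrix of $H$, with ones on the diagonal. We write $|A|$ for the number of ones in a $(0,1)$ matrix $A$, and $A_i$ for the set of columns in which row $i$ has a one. Put $r=|R|$. Operations on $O(\log N)$-bit words and on supplies and demands take one step each.

For a permutation $S$ of the connected pairs, GREEDY($S$) examines the pairs in order. When $i$ has remaining supply and $j$ has remaining demand, it ships the smaller of the two amounts from $i$ to $j$. A *blocker* of $S$ consists of distinct vertices $i,j,k,l$ such that $(i,j)$, $(i,l)$ and $(k,j)$ are connected, $(k,l)$ is not, and $(i,j)$ comes before both $(i,l)$ and $(k,j)$.

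A *cycle submatrix* is a square submatrix of order at least three, with two ones in every row and column and no two equal rows. It contains no $2\times2$ submatrix of ones. A matrix without cycle submatrices is *totally balanced*.

**Theorem 2.1** ([2, Corollary 4.5, Proposition 4.1 and Corollary 5.3]).

(a) *$S$ is a feasibility supersequence if and only if it has no blocker.*

(b) *Suppose the sources and destinations are prescribed. An order of the connected source–destination pairs which solves all feasible problems (a feasibility sequence) exists if and only if the source-by-destination reachability matrix is totally balanced.*

An ordered matrix is *$\Gamma$-free* if $A_{ij}=A_{il}=A_{kj}=1$ implies $A_{kl}=1$ whenever $i<k$ and $j<l$. A violation is called a $\Gamma$. The property is invariant under transposition. An ordering is *doubly lexical* if, for any two unequal rows, the later row has a one in the last position where they differ, and the same holds for columns.

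**Theorem 2.2.** (a) ([10, 12]) *Every $\Gamma$-free matrix is totally balanced. Every doubly lexical ordering of a totally balanced matrix is $\Gamma$-free.*

(b) ([12, 16, 18]) *Given the $L\ge q$ ones of a $q\times q$ matrix, a doubly lexical ordering can be found in $O(\min(L\log q,q^2))$ steps. It can be tested for a $\Gamma$ in $O(L)$ steps.*

An ordering of the rows and columns of $R$ gives a row order and a column order on the vertices of $G$: replace each component by its vertices, consecutively. Sorting the connected pairs $(i,j)$ by the row position of $i$, and then by the column position of $j$, gives the associated *lexicographic sequence*. We use the following form of [2, Theorem 5.9].

**Lemma 2.3.** *If $R$ is not totally balanced, then $G$ has no feasibility supersequence. Otherwise, the lexicographic sequence of any $\Gamma$-free ordering of $R$ is one.*

**Proof.** Suppose $R$ has a cycle submatrix. No component $x$ indexes both a row and a column of it. Otherwise the two rows with ones in column $x$ would both reach the two columns with ones in row $x$, giving a $2\times2$ submatrix of ones. Choose one vertex from each component involved. For any $S$, the first one of the submatrix to occur in $S$ forms a blocker with the other ones in its row and column.

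Conversely, $\Gamma$ has unequal rows and unequal columns, so repeating rows and columns consecutively preserves $\Gamma$-freeness. A blocker of the lexicographic sequence would be a $\Gamma$ in the expanded matrix. □

It therefore suffices to find a $\Gamma$-free ordering of $R$, or determine that there is none.

## 3. A deterministic algorithm

All matrix products in this section are Boolean, and matrices are stored as lists of their ones.

**Lemma 3.1.** *Let $A$ be given in a $\Gamma$-free ordering, let $B$ be any $(0,1)$ matrix, and let all dimensions be at most $q$. Then $BA$ can be computed in $O(q+|A|+|B|+|BA|)$ steps. The analogous bound holds for $AB$.*

**Proof.** Each row of $BA$ is a union of rows of $A$. After one bucket sort of $A$ and of $B$, we can take the rows of each union in decreasing order and scan each from left to right. Mark the columns encountered, and abandon a row on meeting a column which is already marked.

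Suppose row $i$ is abandoned at column $j$. Then $j\in A_k$ for a row $k>i$ treated earlier. By $\Gamma$-freeness, the rest of $A_i$ lies in $A_k$, which by induction is entirely marked. Thus the union is correct. Each row scanned costs $O(1)$ plus the number of new marks. For $AB$, transpose. □

Order $H$ topologically. For an interval $I$ of this order, let $R_I$ be the principal submatrix of $R$ on $I$. The next algorithm returns $R_I$ with a $\Gamma$-free ordering, or stops the whole computation.

**Algorithm** CLOSURE($I$);
**begin**

*Step 1.* If $|I|=1$, return the matrix $(1)$.

*Step 2.* Split $I$ into an earlier half $I_1$ and a later half $I_2$. Call CLOSURE on both.

*Step 3.* Let $B$ be the matrix of arcs from $I_1$ to $I_2$. Use Lemma 3.1 twice to compute $X=R_{I_1}(BR_{I_2})$, and set
$$R_I=\begin{pmatrix}R_{I_1}&X\\0&R_{I_2}\end{pmatrix}.$$

*Step 4.* Find a doubly lexical ordering of $R_I$. If it is $\Gamma$-free, return it. Otherwise stop and report that no feasibility supersequence exists.

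**end**

**Theorem 3.2.** *In $O(e+\min(n^2,r\log^2n))$ steps, one can deterministically find two vertex orders whose lexicographic sequence is a feasibility supersequence for $G$, or determine that $G$ has no feasibility supersequence.*

**Proof.** Call CLOSURE on the whole vertex set of $H$. A path between vertices of $I$ stays in $I$, and a path from $I_1$ to $I_2$ uses exactly one arc of $B$. Hence Step 3 is correct. A rejection in Step 4 shows that a submatrix of $R$ is not totally balanced. Validity now follows from Lemma 2.3.

Since the diagonal of $R$ consists of ones, $|B|\le|BR_{I_2}|\le|X|\le|R_I|$. The number of arcs inside $I$ is also at most $|R_I|$. Apart from its recursive calls, a call therefore costs $O(\min(|R_I|\log n,|I|^2))$.

At depth $t$ the intervals are disjoint and have length at most $\lceil n/2^t\rceil$. At that depth, $\sum|R_I|\le r$ and $\sum|I|^2\le n\lceil n/2^t\rceil$. Summing over the $O(\log n)$ depths gives both bounds. □

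A successful run also produces $R$, from which the connected pairs can be listed and bucket sorted in $O(e')$ steps. As $e\le e'$ and $r\le e'+n$, we obtain:

**Corollary 3.3.** *A feasibility supersequence can be listed in full, or shown not to exist, in $O(\min(N^2,e'\log^2N))$ steps.*

## 4. Matrices stored by intervals

Let $A$ be any $n\times n$ $(0,1)$ matrix. A *row description* of $A$ consists of a storage order of the columns and, for every row, the sorted list of its maximal intervals of ones in that order. Its *size* is $n$ plus the number of intervals. A *column description* is defined symmetrically. The storage orders need bear no relation to the ordering we seek.

We use the following variant of the refinement method of [12, 16]. Given an ordered partition of the columns into *classes* $C_1,\dots,C_q$, the *profile* of row $i$ is $(|A_i\cap C_1|,\dots,|A_i\cap C_q|)$.

**Algorithm** REFINE($A$);
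**begin**

*Step 1.* Put all columns in one class, and start with an empty list of rows.

*Step 2.* Among the unlisted rows, choose a row $i$ with lexicographically largest profile, breaking ties by index. Append it to the list.

*Step 3.* Replace each class $C$ on which row $i$ is not constant by $C\cap A_i$ followed by $C\setminus A_i$. If unlisted rows remain, go to Step 2.

*Step 4.* List the columns class by class. Return both lists reversed.

**end**

**Lemma 4.1.** *REFINE returns a doubly lexical ordering.*

**Proof.** Consider the lists before reversal. Two unequal columns are separated by the first listed row on which they differ, and the column with a one there goes first.

Let row $i$ be listed before row $k$, with $A_i\ne A_k$. At the moment $i$ is chosen, let $C$ be the first class on which they differ. Their profiles agree before $C$, so $|A_i\cap C|\ge|A_k\cap C|$. As these two sets are unequal, $A_i\cap C$ contains a column outside $A_k$. The columns of $A_i\cap C$ are placed first within $C$. Hence row $i$ has a one in the first column where the two rows differ. Reversal gives the claim. □

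One split may change the profiles of almost all rows, so we cannot afford to store them. However, long runs of rows change in the same way, and their relative order is unaffected.

**Lemma 4.2.** *From a column description of size $D$, one can compute in $\tilde O(D)$ steps an ordering which is doubly lexical with probability at least $1/2$.*

**Proof.** Number the rows in storage order. Let $d_j$ be one plus the number of intervals of column $j$, so that $\sum_jd_j=D$. We implement REFINE.

*Labels.* Lay the classes out in order on the positions $1,\dots,n$, each on a block as long as its size. The *label* of a class is the unique position in its block which is divisible by the highest power of two. In a split, the part whose block contains the old label keeps it. The other part, which we say *moves*, gets a label divisible only by a smaller power of two. Thus each column moves at most $\log_2n$ times. We index profiles by labels, with zeros at unused labels. This does not alter their lexicographic order.

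*Range sums.* Give column $j$ the *key* (label of its class, $j$), and order keys lexicographically. For an integer weighting $f$ of the columns, we need the sum of $f(j)A_{ij}$ for a given row $i$ over a given range of keys.

For each interval $[a,b]$ of column $j$, put weight $f(j)$ at the point $(a,\mathrm{key}(j))$ and weight $-f(j)$ at $(b+1,\mathrm{key}(j))$. The required sum is the weight of the rectangle formed by $[1,i]$ and the key range. Keep the nonzero weights of products of two dyadic intervals in a balanced search tree. A point lies in $O(\log^2n)$ such products, and a rectangle is a disjoint union of $O(\log^2n)$ of them. Hence a sum costs $\tilde O(1)$, and changing the key or weight of column $j$ costs $\tilde O(d_j)$. A further search tree counts the keys in any range.

The *leader* of a class is its column with least $(d_j,j)$. Let $y_1,\dots,y_n,z_1,\dots,z_n$ be numbers to be chosen below. We maintain three weightings:

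- $f_1(j)=1$;
- $f_2(j)=y_\ell$, where $\ell$ is the label of the class of $j$;
- $f_3(j)=z_j$, except that a leader gets minus the sum of the $z$-values of the other columns in its class.

For now, assume that every linear form in $y$ or $z$ which we test evaluates to zero only if it vanishes identically.

*Comparing rows.* The $f_2$-sums of two rows over the labels up to $\ell$ agree exactly when their profiles agree up to $\ell$. Binary search finds the first label at which the profiles differ, and two $f_1$-sums settle the comparison. This costs $\tilde O(1)$.

*Finding a class to split.* The $f_3$-sum of row $i$ over a class $C$ with leader $c$ is
$$\sum_{j\in C\setminus\{c\}}(A_{ij}-A_{ic})z_j.$$
It vanishes identically exactly when row $i$ is constant on $C$. Different classes involve different variables. Binary search over the labels therefore finds the first class to split, or shows that there is none, in $\tilde O(1)$ steps.

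*Splitting.* One $f_1$-sum gives the sizes of the two parts and determines which one moves. We can count the ones and zeros of row $i$ in any key range, so binary search lists the moving columns in $\tilde O(1)$ steps each. Updating the key and weights of a moving column $j$ costs $\tilde O(d_j)$. Each class also keeps the sum of its $z$-values and a search tree ordered by $(d_j,j)$. These are updated within the same bound.

The old leader remains the leader of its part, and the other part gets a new leader $c^*$. The old leader has no more intervals than $c^*$, so resetting both $f_3$-weights costs $\tilde O(d_{c^*})$. A column becomes a leader only once. These resets therefore cost $\tilde O(D)$ in total.

*Choosing the next row.* Keep a balanced binary tree whose leaves are the rows in storage order. Each node records the best unlisted row below it. When a row is listed, recompute its path to the root.

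In a split, the profile of row $k$ changes by a fixed vector times the number of moving columns in $A_k$. If every moving column is constant on the rows below a node, all their profiles change by the same vector, and the record at that node remains correct. Every other node is an ancestor of an endpoint of an interval of a moving column. We recompute these ancestors from the bottom up. This takes $O(d_j\log n)$ comparisons for each moving column $j$.

There are fewer than $n$ splits, and each column moves at most $\log_2n$ times. Including initialization, the number of steps is thus at most some $T=\tilde O(D)$.

Finally, choose all $y_\ell$ and $z_j$ independently and uniformly from $\{1,\dots,2T\}$. The run in which all zero tests are answered correctly does not depend on these choices, and it tests at most $T$ linear forms. A nonzero form evaluates to zero with probability at most $1/(2T)$. The actual run therefore coincides with the correct one with probability at least $1/2$. If a run exceeds $T$ steps or fails to produce an ordering, return an arbitrary ordering. □

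The next two lemmas check the outcome deterministically.

**Lemma 4.3.** *Given row and column descriptions of total size $D$, one can test in $\tilde O(D)$ steps whether an ordering is doubly lexical.*

**Proof.** It suffices to compare consecutive rows and consecutive columns. Merging the interval lists of two rows gives their symmetric difference as a list of storage intervals. Range maximum queries on the positions in the proposed ordering then give the last column in which they differ. Each list is used at most twice. Columns are treated in the same way. □

Now number the rows and columns according to the proposed ordering. Call $(i,k)$, with $i<k$, a *transfer* if rows $i$ and $k$ hold consecutive ones of some column. The first such column is the *cut* of the transfer.

**Lemma 4.4.** *Given a row description of size $D$, one can test in $\tilde O(D)$ steps whether an ordering is $\Gamma$-free. If it is, one also obtains all transfers, their cuts, and the first one of every nonzero column.*

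**Proof.** Process the rows in increasing order. The *owner* of a column is the last processed row containing it. Let $L_i$ be the set of columns owned by $i$. When row $k$ is processed, it takes $T_{ik}=L_i\cap A_k$ from row $i$. This set is nonempty exactly when $(i,k)$ is a transfer, and its least element is the cut. We claim that the ordering is $\Gamma$-free if and only if, at every transfer,

(1) $T_{ik}$ is a final segment of $L_i$;

(2) if row $i$ has lost columns before, the least of them belongs to $A_k$.

If the ordering is $\Gamma$-free, every element of $A_i$ after the cut lies in $A_k$. This gives (1). Hence $L_i$ is always an initial segment of $A_i$, and (2) follows as well.

Conversely, assume (1) and (2), so that again $L_i$ is always an initial segment of $A_i$. We reduce to consecutive ones, as in Lubiw's test [12]. Suppose there is a $\Gamma$ on rows $i<k$ and columns $j<l$, and choose it with $(k-i)+(l-j)$ least. If a row $i'$ between $i$ and $k$ had a one in column $j$, then rows $i,i'$ or rows $i',k$ would give a smaller $\Gamma$, according as $A_{i'l}$ is zero or one. Thus $j\in T_{ik}$. Symmetrically, $l$ is the successor of $j$ in $A_i$. If $l\in L_i$ when row $k$ is reached, then (1) gives $A_{kl}=1$. Otherwise $l$ is the least column lost by $i$, and (2) gives $A_{kl}=1$. This contradiction proves the claim.

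To test the conditions, maintain a partition of the storage order into runs, each with one owner or none. For each interval of row $k$, cut the runs at its two ends, delete the runs inside it, and insert one run owned by $k$. The cuts and the insertion add at most three runs, so there are $O(D)$ deletions in all.

Range queries give the least and greatest column of any run. Each owner keeps its runs in a search tree ordered by greatest column, and remembers its least lost column. After treating all intervals of row $k$, group the deleted runs by former owner. This gives the transfers and their cuts. Condition (1) compares the cut with the greatest column still owned by $i$, and condition (2) is a binary search in row $k$. The first one of a column is recorded when it first gets an owner. The total is $\tilde O(D)$. □

Repeat Lemma 4.2 until Lemma 4.3 accepts, and then apply Lemma 4.4. The expected number of trials is at most two. Theorem 2.2(a) gives:

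**Theorem 4.5.** *Given row and column descriptions of a square $(0,1)$ matrix, of total size $D$, one can find a $\Gamma$-free ordering or determine that the matrix is not totally balanced in $\tilde O(D)$ expected steps. The answer is always correct.*

## 5. Sparse networks

It remains to obtain short descriptions of $R$ from the arcs of $H$. The sampling argument follows [7].

**Lemma 5.1.** *In $\tilde O(h\sqrt n)$ expected steps, one can either compute a row description of $R$ or correctly determine that $R$ is not totally balanced. The same holds for a column description.*

**Proof.** Let $w(v)$ be one plus the indegree of $v$, and let $W=\sum_vw(v)=O(h)$. Draw $s=\lceil\sqrt n\rceil$ vertices independently, choosing $v$ with probability $w(v)/W$. Compute their rows by graph search. Each column now has a vector of $s$ sampled entries. Sort the columns lexicographically by these vectors, and take this as the storage order. So far the cost is $\tilde O(hs)$.

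Suppose that for some $t\le s$ the vectors have more than $1+t(t+1)/2$ distinct prefixes of length $t$. By Sauer's lemma [17], some three coordinates then exhibit all eight patterns. The patterns $110$, $101$ and $011$ form a cycle submatrix, and we reject. Assume from now on that this does not happen.

For two columns, let $\tau$ be the first coordinate where their vectors differ, or $s+1$ if there is none. At most $t^2$ consecutive pairs have $\tau\le t$. For $t\le s$ this follows from the bound on prefixes, and for $t=s+1$ from $n\le s^2$. Hence the $q$th smallest value of $\tau$ among consecutive pairs is at least $\sqrt q$.

Let $\delta$ be the probability that one sampled row distinguishes the two columns. They agree on the first $t$ samples with probability at most $\exp(-\delta t)$, so $\delta(\tau-1)>3\ln n$ has probability at most $n^{-3}$. Outside an event of probability at most $1/n$, all pairs of columns therefore satisfy $\delta\tau\le1+3\ln n$.

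Let $c(v)$ be the number of consecutive pairs distinguished by row $v$. Outside that event,
$$\sum_vw(v)c(v)=W\sum_{\text{consecutive pairs}}\delta\le W(1+3\ln n)\sum_{q=1}^{n-1}q^{-1/2}=O(h\sqrt n\log n).$$

Now treat the vertices in reverse topological order. Row $u$ is the union of $\{u\}$ and the rows of the out-neighbors of $u$, and we compute it by sorting their interval endpoints. Row $v$ has at most $c(v)+1$ intervals and is used once for each arc entering $v$. The cost is thus $\tilde O(\sum_vw(v)(c(v)+1))$. This is $\tilde O(h\sqrt n)$ outside the exceptional event and $\tilde O(hn)$ within it, which gives the expected bound.

For a column description, reverse the arcs. □

The complete algorithm is the following.

**Algorithm** SUPERSEQUENCE($G$);
**begin**

*Step 1.* Compute the condensation $H$.

*Step 2.* Compute row and column descriptions of $R$ by Lemma 5.1.

*Step 3.* Apply Theorem 4.5 to these descriptions.

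*Step 4.* Expand the resulting ordering into two orders of the vertices of $G$, and return them.

**end**

If Step 2 or Step 3 finds that $R$ is not totally balanced, the algorithm stops with a negative answer.

**Theorem 5.2.** *SUPERSEQUENCE finds two vertex orders whose lexicographic sequence is a feasibility supersequence for $G$, or determines that $G$ has no feasibility supersequence. It is always correct, and on every input its expected number of steps is $O(e)+\tilde O(h\sqrt n)$. In particular, this is $\tilde O(e\sqrt N)$.*

**Proof.** Correctness follows from Lemma 2.3. Steps 1 and 4 cost $O(e)$. The total size $D$ of the descriptions is at most proportional to the time spent in Step 2, whose expectation is $\tilde O(h\sqrt n)$. Given the descriptions, Step 3 takes $D\log^{O(1)}n$ expected steps. □

The sequence may have order $N^2$ entries, so we wish to use it without listing it. The transfers are enough for this, and there are few of them. The trees in the next proof are the forest representation of $\Gamma$-free matrices of Spinrad [19] and Chakraborty and Jo [4]. The doubling of subtree sizes also appears in [4], and the logarithmic potential is of the kind used for mergeable trees [8].

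**Lemma 5.3.** *An $n\times n$ $\Gamma$-free matrix has $O(n\log^2n)$ transfers.*

**Proof.** Append a row $n+1$ of ones. Maintain a tree on the rows, rooted at $n+1$, in which initially every $i\le n$ has parent $p(i)=n+1$. Process the columns from left to right. For a column with ones in the rows $Q=\{q_1<\dots<q_t=n+1\}$, reset $p(q_a)$ to $q_{a+1}$ for all $a<t$.

Before the reset, $Q$ is closed under taking parents. Indeed, for $i\in Q$ with $p(i)\ne n+1$, some earlier column has ones in rows $i$ and $p(i)$, and $\Gamma$-freeness gives $p(i)\in Q$. Consequently parents never increase, and ancestors remain ancestors. A transfer $(i,k)$ causes $p(i)$ to change to $k$, so it suffices to count changes of parent.

Call a member of $Q$ a *leaf* if it has no child in $Q$ before the reset. Since $Q$ is closed under parents, its leaves $x_1<\dots<x_\lambda$ have disjoint subtrees, of sizes $s_1,\dots,s_\lambda$. After the reset, the subtree of $x_a$ has size at least $s_1+\dots+s_a$.

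If $s_1+\dots+s_{a-1}\ge s_a$, the subtree of $x_a$ at least doubles. This happens $O(\log n)$ times to each row. Otherwise $s_1+\dots+s_a$ exceeds twice the preceding partial sum, which happens $O(\log n)$ times in each column. The total number of leaves over all columns is therefore $O(n\log n)$.

Fix a column, let $p$ denote the parents before its reset, and put $g_a=q_{a+1}-q_a$. Call $a<t$ *changed* if $p(q_a)\ne q_{a+1}$. If $a$ is changed and $q_{a+1}$ is not a leaf, choose a child $q_b$ of $q_{a+1}$ and draw an arrow $b\to a$. Then $b<a$, the index $b$ is changed, and $p(q_b)-q_b\ge g_b+g_a$. Each index has at most one incoming and one outgoing arrow. The changed indices thus form disjoint paths. Each path starts at an $a$ for which $q_{a+1}$ is a leaf, so there are at most $\lambda$ paths.

The potential $\Phi=\sum_{i\le n}\log_2(p(i)-i)$ lies between $0$ and $n\log_2n$, and none of its terms ever increases. For an arrow $b\to a$, the term of $q_b$ falls by at least
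$$\log_2\frac{g_b+g_a}{g_b}\ge1+\frac12\log_2\frac{g_a}{g_b}.$$
Along a path with $m$ indices, these bounds add up to at least $m-1-\frac12\log_2n$. Hence the number of changes in this column is at most the fall in $\Phi$ plus $\lambda(1+\frac12\log_2n)$. Summing over the columns proves the lemma. □

**Corollary 5.4.** *If $G$ has a feasibility supersequence, a run of SUPERSEQUENCE yields a representation of one, $S$, in $O(N\log^2N)$ words. For any supplies and demands, the source–destination amounts shipped by GREEDY($S$) can then be computed, and feasibility decided, in $O(N\log^3N)$ steps.*

**Proof.** Keep the components, the two vertex orders, and the output of Lemma 4.4. The size bound is Lemma 5.3.

Process the rows of $R$ in order. Let $\Lambda_i$ be the set of destinations with unmet demand whose component is owned by row $i$, sorted in column order. To form $\Lambda_k$, start with the destinations whose component has its first one in row $k$. For each transfer $(i,k)$, split $\Lambda_i$ just before the cut and merge its final part into $\Lambda_k$. By condition (1) of Lemma 4.4, $\Lambda_k$ now consists of exactly the unsatisfied destinations reachable from component $k$.

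Let the sources of that component, in row order, ship repeatedly to the least member of $\Lambda_k$, deleting destinations as they are satisfied. These are the shipments of GREEDY($S$). There are at most $N$ of them, since each exhausts a vertex. The problem is feasible exactly when no supply or demand remains.

Store the sets in binary tries of depth $\lceil\log_2N\rceil$, with the standard recursive merge. Insertion, deletion, finding the minimum and splitting each take $O(\log N)$ steps and create $O(\log N)$ nodes. A merge costs $O(1)$ plus a constant for each node it discards. The total is $O((N+n\log^2n)\log N)$. □

## 6. Fixed partitions

For networks with prescribed sources and destinations, the algorithm of [2, Corollary 5.6] searches the graph once from every source, which may take order $e^2$ steps. One might hope to reduce this to $\tilde O(e^{3/2})$ as well. Our algorithms, however, rely on the rows of the intermediate vertices being part of the totally balanced matrix, and with a fixed partition they are not.

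In the *Orthogonal Vectors problem* we are given two sets $X,Y$ of $q$ vectors in $\{0,1\}^d$, and ask whether $x\cdot y=0$ for some $x\in X$ and $y\in Y$. The *Orthogonal Vectors hypothesis* states that for no $\varepsilon>0$ can this be solved in $q^{2-\varepsilon}d^{O(1)}$ steps, even with randomization. It follows from the randomized Strong Exponential Time Hypothesis [21].

**Proposition 6.1.** *Under the Orthogonal Vectors hypothesis, there is no $\varepsilon>0$ for which the existence of a feasibility sequence in an acyclic network with prescribed sources and destinations can be decided in $O(e^{2-\varepsilon})$ steps.*

**Proof.** Take sources $X\cup\{x',x''\}$, destinations $Y\cup\{y',y''\}$, and one intermediate vertex for each coordinate used by some vector. Add an arc from $x\in X$ to coordinate $t$ if $x_t=1$, and from $t$ to $y\in Y$ if $y_t=1$. Add all arcs from $X$ to $\{y',y''\}$, all arcs from $\{x',x''\}$ to $Y$, and the arcs $(x',y'')$ and $(x'',y')$. There are $O(qd)$ arcs.

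The zeros of the source-by-destination reachability matrix are $(x',y')$, $(x'',y'')$ and the orthogonal pairs. If $(x,y)$ is orthogonal, rows $x,x',x''$ and columns $y,y',y''$ form a cycle submatrix. Otherwise the matrix has only two zeros, while a cycle submatrix of order $k$ has $k(k-2)\ge3$. By Theorem 2.1(b), a feasibility sequence exists exactly when there is no orthogonal pair. □

## 7. Concluding remarks

Table 1 compares our bounds with those of [2]. Under the Orthogonal Vectors hypothesis, deciding whether one order serves all partitions of a sparse network is polynomially easier than deciding the same question for one given partition. We have not improved the bounds for explicitly given bipartite graphs or for optimality sequences.

**Table 1.** Feasibility sequences in nonbipartite networks. The network has $e$ arcs and $s$ sources. Its condensation has $n$ vertices and $h$ arcs, and $r$ ones in its reachability matrix.

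| | Bound in [2] | This paper |
|---|---|---|
| General, deterministic | $O(e+nh)$ | $O(e+\min(n^2,r\log^2n))$ |
| General, randomized | $O(e+nh)$ | $O(e)+\tilde O(h\sqrt n)$ expected |
| Fixed partition | $O(es)$ | no $O(e^{2-\varepsilon})$, under the Orthogonal Vectors hypothesis |

In the first two rows the output is a pair of vertex orders. Two questions remain open:

(1) Can the existence of a feasibility supersequence be decided in $\tilde O(e)$ steps? By Corollary 5.4, the size of the answer is no obstacle.

(2) Can the bound of Theorem 5.2 be attained deterministically?
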